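# Consistent Adversarial Bipartite Matching Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial bipartite matching learns edge potentials through a zero-sum game over permutations. Both players' best responses are assignment problems, and so is Bayes optimal prediction from the true marginals. We ask how hard it is to predict consistently from the *learned potentials*, and show that it is as hard as general linear programming, whichever prediction rule is used. Every rational polytope in the unit cube is a coordinate projection of the optimal strategies of a matching game of linear size whose potentials take five fixed values. One call to any Fisher consistent prediction rule decides whether an arbitrary matrix game has positive value. For every $\delta>0$, it is P-hard even to evaluate the adversarial loss to within $n^{1-\delta}$, or to predict with $n^{1-\delta}$ excess mistakes. This is nearly tight, since $n/\mathrm{polylog}\,n$ excess mistakes can be attained in randomized polylogarithmic parallel time. Consistency alone does not cause the hardness: relaxing the adversary gives a consistent loss that is computed by one maximum flow.

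## 1 Introduction

How much computation separates a perfectly trained matching model from a best possible matching? If the model reports the probability of each pairing, the answer is one *assignment problem*. With polynomially bounded integer weights, that problem has two properties that we do not know for linear programs in general:

- **Sequential efficiency:** it is solved in time almost linear in the number of edges (Chen et al., 2022); and
- **Parallel efficiency:** it lies in RNC, the class of problems solved with bounded error in polylogarithmic time by polynomially many processors (Mulmuley et al., 1987).

The structured support vector machine (SSVM) inherits both properties for its loss and its predictions, but it is not Fisher consistent. Fathony et al. (2018) obtain consistency by replacing the hinge loss with the value of a game. The corresponding games for multiclass classification and ordinal regression have closed-form values (Fathony et al., 2016; 2017). The matching game is solved numerically, by repeated assignment problems or by repeated projections. Its interaction term is always the Hamming loss, so one might expect a specialized algorithm. One might at least expect a way to read a good matching from the potentials without solving the game.

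We show that either would have major consequences. Solving the game, or predicting consistently by any rule, solves general linear programs after a linear-time reduction (Theorems 1 and 2). Our main result, Theorem 3, shows that both tasks remain P-hard with additive error $n^{1-\delta}$, although the Hamming loss never exceeds $n$. Hence neither is in RNC unless $\mathrm P\subseteq\mathrm{RNC}$. We then show that a slightly larger error, or a less constrained adversary, removes the hardness.

## 2 Previous Decoders and Hardness Results

### 2.1 Adversarial Matching Game

We identify the two sets being matched with the rows and columns of an $n\times n$ matrix, and call these the $2n$ *nodes*. Let $Y(\pi)$ be the matrix of a permutation $\pi$, let $B_n$ be the set of doubly stochastic matrices, and let $h(C)=\max_{Q\in B_n}\langle C,Q\rangle$ be the optimal assignment value.

For a potential matrix $\Psi$, the marginal formulation of Fathony et al. (2018, Eq. (4)) is the loss $AL(\Psi,\pi)=n+V(\Psi)-\langle\Psi,Y(\pi)\rangle$, where

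$$V(\Psi)=\min_{P\in B_n}h(\Psi-P)=\max_{Q\in B_n}\big[\langle\Psi,Q\rangle-h(Q)\big].\tag{1}$$

The minimizers $P$ are the predictor's optimal strategies. The maximizers $Q$ are the adversary's, and they supply the subgradients used in training.

### 2.2 Excess Risk and Fisher Consistency

The true distribution over permutations matters only through its marginal matrix $D\in B_n$. A randomized prediction with marginals $P$ has **excess Hamming loss**

$$R(P,D)=h(D)-\langle P,D\rangle .$$

The **excess adversarial risk** of $\Psi$ is

$$S(\Psi,D)=V(\Psi)-\langle\Psi,D\rangle+h(D).$$

Indeed, $S$ differs from the expected adversarial loss by a term independent of $\Psi$. It is nonnegative by Eq. (1). It vanishes at $\Psi=Y(\sigma)$ for Bayes optimal $\sigma$, because $V(Y(\sigma))\le h(0)=0$. Thus $\Psi$ minimizes the risk under $D$ exactly when $D$ is an optimal adversary strategy for $\Psi$.

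A **decoder** $d$ maps potential matrices to permutations, possibly at random. It is **$\Delta$-accurate** for a loss if $R(\mathbb E\,Y(d(\Psi)),D)\le\Delta$ whenever $\Psi$ minimizes the expected loss under $D$. It is **Fisher consistent** if it is $0$-accurate.

### 2.3 Potential-Based Decoding

The simplest decoder returns a permutation of maximum potential. The argument of Fathony et al. (2018) justifies it for distributions with full support and a unique Bayes optimal permutation. It is not consistent in general.

To see this, let $n=5$ and let the truth be uniform over the transpositions $(1\;k)$, $k=2,\dots,5$. The identity gets $3$ pairs right in expectation, and every other permutation gets at most $11/4$. The potentials $\Psi=\mathrm{diag}(-2,1,1,1,1)$ minimize the risk, because $V(\Psi)\le h(\Psi-I)=0$ and $\langle\Psi,D\rangle=3$. Yet they score the identity at $2$ and each of these transpositions at $3$.

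The example also excludes a comparison inequality for this decoder, such as the one stated for matchings by Nowak-Vila et al. (2020). Fei & Luo (2026) describe a similar failure for the SSVM.

### 2.4 Equilibrium-Based Decoding

Consistent decoders do exist. An optimal $P$ satisfies $V(\Psi)\ge\langle\Psi-P,D\rangle$, and therefore $R(P,D)\le S(\Psi,D)$. When $S(\Psi,D)=0$, every permutation within the support of $P$ is thus Bayes optimal. This gives a polynomial-time consistent decoder, and it covers the prediction rule of the double oracle method of Fathony et al. (2018). General constructions and linear excess risk bounds are due to Finocchiaro et al. (2019), Frongillo & Waggoner (2021), and Cao et al. (2025). None of these bounds the cost of decoding from below.

### 2.5 Universality and Hardness

General linear programs can be encoded as two-commodity flows (Itai, 1978; Ding et al., 2022) and as three-way transportation problems (De Loera & Onn, 2006). The closest predecessor of our Theorem 1 is the linear-time encoding into the local marginal polytope by Průša & Werner (2015). Our treatment of binary coefficients follows this line of work. Those results concern exact or high-accuracy solutions of problems whose integer versions are NP-hard. In our game, the best-response problems are easy, and only the potentials are available to encode an instance.

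Decoding is known to be hard when Bayes optimal prediction is itself hard, as in pairwise ranking (Duchi et al., 2010). We know of no earlier lower bound for all decoders of a standard surrogate whose target problem is easy.

## 3 Approach

We first rewrite the game as a covering problem. We then build potentials whose cheap covers solve a prescribed system of inequalities.

### 3.1 Cover Formulation

Call $P\ge0$ *substochastic* if all its row and column sums are at most one. Such a matrix has a *completion* $P'\in B_n$ with $P'\ge P$: if the row and column deficits $a,b$ are nonzero, add $ab^\top/\|a\|_1$. In particular, $R(P,D)\ge0$ also holds for substochastic $P$.

A **cover** of $\Psi$ is a substochastic $P$ together with a real number $y(\cdot)$ at each node, such that every cell has nonnegative *slack*

$$\Lambda_{ij}=P_{ij}+y(i)+y(j)-\Psi_{ij}.$$

Its *cost* is the sum of $y$ over all nodes.

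**Lemma 1.** *Each $P\in B_n$ belongs to a cover of cost $h(\Psi-P)$, and the minimum cost of a cover is $V(\Psi)$. If $(P,y)$ has minimum cost, then every completion of $P$ is optimal, and for all $D\in B_n$,*

$$S(\Psi,D)=\langle\Lambda,D\rangle+R(P,D).\tag{2}$$

*Proof.* The first claim is linear programming duality for the assignment problem. Conversely, if $(P,y)$ is a cover and $P'$ completes $P$, then $h(\Psi-P')\le\sum y$. Eq. (2) follows from $\langle\Lambda,D\rangle=\langle P-\Psi,D\rangle+\sum y$. □

### 3.2 Encoding Averaging Constraints

An **averaging system** has real variables $x_v$ and constraints of the three types in Table 1. We turn it into a potential matrix as follows.

**Bridges.** A *bridge* between a row $r$ and a column $c$ consists of a new row $i$ and a new column $j$, with

$$\Psi_{rj}=0,\qquad\Psi_{ij}=1,\qquad\Psi_{ic}=0.$$

**Rings.** A variable with $m-1$ occurrences, counted with repetition, receives $m$ *terminal* rows and $m$ terminal columns, both indexed modulo $m$. Row $t$ is joined to column $t$ by two bridges, and to column $t+1$ by two more. Every terminal therefore meets four bridges. These terminals and bridges form the variable's *ring*. Each occurrence gets its own index. The remaining row and column are *spare*.

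**Constraints.** Each constraint sets the cells listed in Table 1, where $r_u$ and $c_u$ are the terminals reserved for that occurrence of $x_u$.

Table 1. Constraint types and their potentials.

| Type | Constraint | Potentials |
|---|---|---|
| I | $x_u-x_w\le\beta$, with $\beta\in\{-1,0,1\}$ | $\Psi(r_u,c_w)=1-\beta$ |
| II | $x_u+x_v\le2x_w$ | $\Psi(r_u,c_w)=\Psi(r_v,c_w)=\frac12$ |
| III | $x_u+x_v\ge2x_w$ | $\Psi(r_w,c_u)=\Psi(r_w,c_v)=\frac12$ |

All remaining cells are *background* cells, with potential $-1$. The matrix is square, its order is linear in the size of the system, and its entries lie in $\mathcal A=\{-1,0,\frac12,1,2\}$. Each row and column has at most six non-background cells.

**Lemma 2.** *Let $\Psi$ encode an averaging system.*

*(a) Suppose $x$ solves the system and has all its entries in $[0,1]$. Put $y=-x_v$ on all rows and $y=x_v$ on all columns of ring $v$, and let $P_{ij}=(\Psi_{ij}-y(i)-y(j))_+$. Then $(P,y)$ is a cover of cost zero, and $P$ vanishes on all spare rows and columns.*

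*(b) Every cover has cost $\gamma\ge0$. Let $x_v$ be the value of $y$ at the spare column of ring $v$. Then $|y(c)-x_v|\le12\gamma$ and $|y(r)+x_v|\le12\gamma$ for all terminal columns $c$ and terminal rows $r$ of that ring. Moreover, $x$ violates no constraint by more than $48\gamma$.*

The proof is in Appendix A. The idea is that the adversary can spread a terminal's probability over four bridges, so thinly that the predictor gains nothing by guessing which one is used. The bridges then synchronize $y$ around the ring, while the predictor's probability at each terminal remains free to enforce a constraint.

### 3.3 Exact Hardness Analysis

The *size* of an integer matrix is its number of rows and columns plus the total binary length of its nonzero entries. Running times are counted in word operations, and potentials are listed by their non-background cells.

**Theorem 1.** *Let $\mathcal Z=\{z\in[0,1]^N:Az\le b\}$, where $[A\;b]$ is an integer matrix of size $s$. In time $O(s)$ one can construct $\Psi\in\mathcal A^{n\times n}$, with $n=O(s)$, and cells $e_1,\dots,e_N$ with the following properties. Write $z(P)=(P_{e_1},\dots,P_{e_N})$.*

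*(a) $V(\Psi)\ge0$, with equality if and only if $\mathcal Z\neq\emptyset$. In that case, $\{z(P):P\text{ optimal}\}=\mathcal Z$.*

*(b) If $P\in B_n$ and $h(\Psi-P)=\gamma$, then $z(P)$ violates each inequality $a_l\cdot z\le b_l$ by at most $O(s\gamma)(\|a_l\|_1+|b_l|)$.*

An almost-linear-time, high-accuracy solver for sparse matching games would thus give one for sparse linear feasibility in a box. A decoder returns only one permutation, which is much less than an equilibrium. The next theorem shows that this is still enough.

**Theorem 2.** *From an integer payoff matrix $G$ of size $s$, one can construct in time $O(s)$ potentials $\Psi\in\mathcal A^{n\times n}$, with $n=O(s)$, and a cell $e$ such that the following holds. For every Fisher consistent decoder $d$, with probability one, $d(\Psi)$ uses $e$ if and only if the zero-sum game $G$ has positive value.*

Both proofs are in Appendix B.

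### 3.4 Approximate Hardness Analysis

Theorem 2 leaves open whether the hardness comes only from tiny differences in risk, or from zero probabilities as in Section 2.3. Our main theorem shows that it does not. For a set of cells $E$, write $P(E)=\sum_{e\in E}P_e$.

**Theorem 3.** *Fix $\delta\in(0,1)$ and a language $\mathcal L\in\mathrm P$. From a string $\chi$, one can compute in logarithmic space potentials $\Psi\in\mathcal A^{n\times n}$, a number $\tau$, and a set $E$ of cells lying in $M$ columns, such that:*

*(a) $V(\Psi)>\tau+n^{1-\delta}$ if $\chi\in\mathcal L$, and $V(\Psi)<\tau-n^{1-\delta}$ otherwise.*

*(b) Suppose $D,P\in B_n$ satisfy $S(\Psi,D)\le n^{1-\delta}$ and $R(P,D)\le n^{1-\delta}$. Then $D(E)$ and $P(E)$ are both at least $0.9M$ if $\chi\in\mathcal L$, and both at most $0.1M$ otherwise.*

Part (a) makes the approximate loss P-hard, and the statement about $D$ does the same for approximate subgradients. The statement about $P$ asks very little of a decoder. Its output need only be nearly Bayes optimal for *some* distribution under which $\Psi$ is nearly optimal. By continuity, such distributions always include ones with full support and a unique Bayes optimal permutation.

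The proof, in Appendix C, starts from a Markov decision process whose value is hard to approximate. It joins many copies of the process to one extra column, and the partner of that column reveals the answer. The key step is that the optimal predictor puts almost no mass on the rows of the correct partners. Any wrong pairing of the extra column can then be repaired at a definite profit.

Because Theorem 3 tolerates error in $S$, it also applies to smoothed losses. For a continuous function $\Omega$ on $B_n$, define

$$AL_\Omega(\Psi,\pi)=n+\max_{Q\in B_n}\big[\langle\Psi,Q\rangle-\Omega(Q)\big]-\langle\Psi,Y(\pi)\rangle .$$

**Corollary 1.** *Suppose $|\Omega-h|\le n^{1-\delta}/2$ on $B_n$ for every $n$. Then every $n^{1-\delta}$-accurate decoder for $AL_\Omega$ is P-hard, and none is in RNC unless $\mathrm P\subseteq\mathrm{RNC}$.*

*Proof.* Take $\Psi$ from Theorem 3, and let $D$ maximize $\langle\Psi,Q\rangle-\Omega(Q)$. The expected loss under $D$ is always at least $n-\Omega(D)$, and $\Psi$ attains this bound. The assumption on $\Omega$ gives $S(\Psi,D)\le n^{1-\delta}$. So Theorem 3(b) applies to $P=\mathbb E\,Y(d(\Psi))$.

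Let $f$ be the number of cells of $E$ used by $d(\Psi)$, divided by $M$. For a deterministic decoder, $\chi\in\mathcal L$ exactly when $f>1/2$. For a randomized decoder, accepting with probability $f$ errs with probability at most $0.1$. □

The case $\Omega=h$ is the adversarial loss itself. The smoothing in Eq. (5) of Fathony et al. (2018) corresponds to

$$\Omega(Q)=\max_{P\in B_n}\big[\langle P,Q\rangle-\tfrac\mu2\|P\|_F^2\big]+\tfrac\mu2\|Q\|_F^2 .$$

This is within $\mu n/2$ of $h$, so it is covered whenever $\mu\le n^{-\delta}$.

## 4 Limits of the Hardness

We use known optimization tools to show that both the error scale and the constraints on the adversary matter.

### 4.1 Coarse Prediction in Parallel

We specialize the decomposition method of Cox et al. (2017). Let $U_1$ and $W_1$ have all entries $1/n$, and let $\eta=1/\sqrt T$. For $t=1,\dots,T$, choose permutation matrices $Q_t$ maximizing $\langle\Psi-U_t,\cdot\rangle$ and $P_t$ maximizing $\langle W_t,\cdot\rangle$. Then update

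$$U_{t+1}=\mathrm{Proj}\big(U_t-\eta(W_t-Q_t)\big),\qquad W_{t+1}=\mathrm{Proj}\big(W_t-\eta(P_t-U_t)\big),$$

where $\mathrm{Proj}$ projects each row onto the probability simplex. The decoder returns a uniformly random $P_t$, so its marginals are the average $\bar P$.

**Theorem 4.** *For all $D\in B_n$, we have $R(\bar P,D)\le S(\Psi,D)+3n/\sqrt T$. For polynomially bounded potentials and every fixed $k$, there is an $O(n/\log^kn)$-accurate decoder in RNC.*

The proof is in Appendix D.

### 4.2 Relaxed Adversary

Following the idea of enlarging the marginal polytope (Blondel, 2019), let the adversary choose any $Q\in[0,1]^{n\times n}$. This replaces $V$ in the loss by

$$V_\square(\Psi)=\min_{P\in B_n}\sum_{i,j}(\Psi_{ij}-P_{ij})_+ .$$

**Theorem 5.** *Let $F$ be a maximum flow from rows to columns, with unit node capacities and edge capacities $(\Psi_{ij})_+$. Let $P$ be a completion of $F$. Then $V_\square(\Psi)=\sum_{i,j}[(\Psi_{ij})_+-F_{ij}]$, and $R(P,D)$ is at most the excess risk of $\Psi$ for the relaxed loss. In particular, returning any permutation within the support of $P$ is Fisher consistent.*

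*Proof.* For $P'\in B_n$, we have $(\Psi-P')_+=\Psi_+-\min(\Psi_+,P')$ entrywise, and $\min(\Psi_+,P')$ is a feasible flow. For $P'=P$, this flow dominates $F$. Hence $P$ attains the minimum and the formula holds. For $D\in B_n$,

$$V_\square(\Psi)-\langle\Psi,D\rangle+h(D)\ge\langle\Psi-P,D\rangle-\langle\Psi,D\rangle+h(D)=R(P,D)\ge0 .$$

The left side vanishes at a Bayes optimal permutation matrix, so it is the excess risk. Finally, every permutation within the support of $P$ has positive weight in some Birkhoff decomposition of $P$. □

The risk inequality is a special case of one in Cao et al. (2025). What matters here is the cost: for polynomially bounded potentials on a polynomially fine grid, the flow is computable in almost-linear time (Chen et al., 2022) and in RNC (Karp et al., 1986).

## 5 Conclusions and Future Work

The adversarial matching game is built from assignment problems, but it has the full computational power of linear programming. No choice of prediction rule avoids this, and the parallel hardness survives light smoothing and nearly linear error. These are worst-case results, and we report no experiments. It remains to identify conditions on the features that make decoding easy, and to test how much accuracy the relaxed adversary gives up with restricted models.

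## Appendix A. Proof of Lemma 2

**Part (a).** The slacks are nonnegative by definition. Each ring has equally many rows and columns, so the cost is zero. It remains to check that $P$ is substochastic.

A cell with its row in ring $u$ and its column in ring $w$ has mass $(\Psi_{ij}+x_u-x_w)_+$. This is zero on background cells, and it equals $0,1,0$ on the three cells of a bridge. So terminals carry mass only in constraint cells, and spare terminals carry none. Each terminal serves at most one constraint, so it suffices to bound each constraint's total mass by one.

For type I, this is the constraint itself. For types II and III, the constraint bounds the two masses by $(1+x_u-x_v)/2$ and $(1+x_v-x_u)/2$, in some order. These bounds are nonnegative and sum to one.

**Part (b).** Consider a bridge between $r$ and $c$, with new nodes $i$ and $j$. Put $p=y(i)+y(j)$ and $t=y(r)+y(c)$. The cover inequality at $(i,j)$ and substochasticity give

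$$p\ge1-P_{ij}\ge\max(P_{rj},P_{ic})\ge0 .$$

The inequalities at $(r,j)$ and $(i,c)$ give $t+p\ge-P_{rj}-P_{ic}\ge-2p$. Hence $p\ge\max(0,-t/3)$, and so $p+t/4\ge|t|/12$. Since every terminal meets four bridges,

$$\gamma=\sum_{\text{bridges}}\Big(p+\frac t4\Big)\ge\frac1{12}\sum_{\text{bridges}}|t| .$$

In particular, $\gamma\ge0$. Label terminal columns by $y$ and terminal rows by $-y$. The label changes by $|t|$ across a bridge, and each ring is connected. So all labels in ring $v$ are within $12\gamma$ of $x_v$.

A constraint cell $e$ with its row in ring $u$ and its column in ring $w$ therefore satisfies

$$P_e\ge\Psi_e+x_u-x_w-24\gamma .\tag{3}$$

A constraint has at most two cells, and they lie in one row or one column, so their masses sum to at most one. Summing Eq. (3) over these cells gives the constraint with error at most $48\gamma$. □

## Appendix B. Proofs for the Exact Hardness Analysis

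### B.1 Proof of Theorem 1

**Construction.** Introduce variables $\omega_0,\omega_{1/2},\omega_1$ and $\xi_k,\bar\xi_k$ for $k\le N$. Impose

$$\omega_1-\omega_0=1,\qquad\omega_0+\omega_1=2\omega_{1/2},\qquad\xi_k+\bar\xi_k=2\omega_{1/2},$$

writing each equation as two constraints. Let $e_k$ and $\bar e_k$ be the cells of $\xi_k$ and $\bar\xi_k$ in the type II half of the last equation. They share a column.

Discard zero rows of $[A\;b]$. Write each remaining inequality as $a_l\cdot\xi-b_l\omega_1\le0$, and move the negative terms to the right. Expand the coefficients in binary, so that each side is a sum of terms $2^tx_u$. Call $2^t$ the *weight* of such a term. Let $L$ be least with $2^L>\|a_l\|_1+|b_l|$.

Process each side in rounds $t=0,\dots,L-1$. In round $t$, pair up the terms of weight $2^t$, first adding $2^t\omega_0$ if their number is odd. Replace each pair $2^tx_u+2^tx_v$ by $2^{t+1}x_w$, where $x_w$ is a new variable subject to $x_u+x_v=2x_w$.

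Let $m_t$ be the total weight of the side's original terms of weight at most $2^t$. By induction, round $t$ creates $\lceil m_t/2^{t+1}\rceil$ variables. Summed over $t$, this is at most $L$ plus the number of original terms. Since $m_{L-1}<2^L$, each nonempty side ends as a single term of weight $2^L$. For an empty side, use $2^L\omega_0$. Compare the two final variables by a type I constraint with $\beta=0$.

The system has size $O(s)$ and is built in time $O(s)$. Let $\Psi$ encode it. Lemmas 1 and 2(b) give $V(\Psi)\ge0$.

**From points to strategies.** Given $z\in\mathcal Z$, set $\omega_\alpha=\alpha$, $\xi=z$ and $\bar\xi=\mathbf 1-z$, and compute the other variables as averages. This is a solution with entries in $[0,1]$. Lemma 2(a) gives a cover of cost zero with $P_{e_k}=z_k$ and $P_{\bar e_k}=1-z_k$. Their column is full, so completion leaves these entries unchanged. Thus $V(\Psi)=0$, and $z$ arises from an optimal strategy.

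**From strategies to points.** Given $P\in B_n$, take a cover of cost $\gamma=h(\Psi-P)$ and read off the variables by Lemma 2(b). The constraints and Eq. (3) involve only differences, so we may translate the variables to make $\omega_0=0$. Then

$$\omega_1=1+O(\gamma),\qquad\omega_{1/2}=\tfrac12+O(\gamma),\qquad\bar\xi_k=1-\xi_k+O(\gamma).$$

Eq. (3) gives $P_{e_k}\ge\xi_k-O(\gamma)$ and $P_{\bar e_k}\ge1-\xi_k-O(\gamma)$. These masses sum to at most one, so $P_{e_k}=\xi_k+O(\gamma)$.

Each of the $O(s)$ replacements changes the value of a side by $O(2^L\gamma)$, and the final comparison holds with error $O(2^L\gamma)$. Since $2^L\le2(\|a_l\|_1+|b_l|)$, this proves (b). Taking $\gamma=0$ completes (a). □

### B.2 Proof of Theorem 2

The value of $G$ is

$$\nu=\max\{\lambda:G^\top p\ge\lambda\mathbf 1,\ \mathbf 1^\top p=1,\ p\ge0\}.$$

Let $G$ have $m$ rows. Every subdeterminant of this program's constraint matrix is bounded in absolute value by the product of the $\ell_1$ norms of its rows. That product is at most $m\prod_{i,j}(1+|G_{ij}|)\le2^s$. By Cramer's rule, either $\nu\le0$ or $\nu\ge2^{-s}$.

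Let $\mathcal Z$ consist of the points $(t,\lambda,p,q)$ of the unit cube with

$$\mathbf 1^\top p=t,\qquad2^s\lambda=t,\qquad G^\top p\ge\lambda\mathbf 1,\qquad\mathbf 1^\top q=1-t,\qquad Gq\le0 .$$

This system has size $O(s)$. A point with $t>0$ certifies $\nu>0$ through the strategy $p/t$. A point with $t<1$ certifies $\nu\le0$ through $q/(1-t)$. In either case, an optimal strategy of the appropriate player supplies a point. So $\mathcal Z$ is nonempty, with $t\equiv1$ if $\nu>0$ and $t\equiv0$ otherwise.

Apply Theorem 1, and let $e$ be the cell of the coordinate $t$. Every optimal $P$ has $P_e=1$ if $\nu>0$, and $P_e=0$ otherwise.

We now use strict complementarity (Goldman & Tucker, 1956): a finite zero-sum game has a pair of optimal mixed strategies in which each player gives positive probability to every pure best response to the other. Apply it to the $n!\times n!$ matching game, and let $P,Q$ be the marginals of this pair.

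Since $S(\Psi,Q)=0$, Fisher consistency makes $d(\Psi)$ a best response to $Q$ with probability one. It therefore belongs to the predictor's mixture. Because $P_e\in\{0,1\}$, it uses $e$ exactly when $P_e=1$. □

## Appendix C. Proof of Theorem 3

### C.1 A Hard Averaging System

We use the following theorem of Goldwasser et al. (2015). *Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space.* As usual for this model, the verifier reads its coins and the prover's messages one-way. After a constant number of repetitions, we may assume completeness $3/4$ and soundness $1/4$.

The verifier's time-stamped configurations on input $\chi$ form a Markov decision process (see Condon, 1993). This is an acyclic graph on polynomially many nodes, say $\ell$, and it is computable in logarithmic space. It has a root, which we take not to be a sink, and two sinks $\mathrm{acc}$ and $\mathrm{rej}$. Every non-sink is a prover node or a coin node with two successors, possibly equal.

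Define $\mathrm{val}(\mathrm{acc})=1$ and $\mathrm{val}(\mathrm{rej})=0$. At a prover node, $\mathrm{val}$ is the maximum over the successors, and at a coin node it is their average. Because the coins are public, $\nu=\mathrm{val}(\mathrm{root})$ is the optimal acceptance probability. Hence $\nu\ge3/4$ if $\chi\in\mathcal L$, and $\nu\le1/4$ otherwise.

Take one variable per node, with these constraints:

- $x_{\rm rej}-x_{\rm acc}\le-1$;
- $x_u\le x_w$ and $x_v\le x_w$ at a prover node $w$ with successors $u,v$; and
- $x_u+x_v\le2x_w$ at a coin node $w$ with successors $u,v$.

The vector $x=\mathrm{val}$ is a solution with entries in $[0,1]$. Conversely, if $x$ violates no constraint by more than $\varepsilon$, then induction from the sinks gives $x_{\rm root}-x_{\rm rej}\ge\nu-\ell\varepsilon$.

Encode this system as in Section 3.2. Let $r^+$ be the spare row of the root, and let $r^-$ and $c$ be the spare row and column of $\mathrm{rej}$. Put $K=60\ell$. By Lemma 2(b), and since $48\ell+12\le K$, every cover of cost $\gamma$ satisfies

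$$-y(r^+)-y(c)\ge\nu-K\gamma,\qquad-y(r^-)-y(c)\ge-K\gamma .\tag{4}$$

### C.2 The Potentials and Their Value

A *block* consists of $K$ copies of this encoding, one extra row $r^*$, and one extra column $c^*$. For each copy $k$, set

$$\Psi(r_k^+,c^*)=0,\qquad\Psi(r_k^-,c^*)=\tfrac12,\qquad\Psi(r^*,c_k)=0 .$$

Let $n_0$ be the order of a block. The matrix $\Psi$ consists of $M=(110Kn_0)^{\lceil1/\delta\rceil}$ blocks, and all unspecified cells are background cells. Let $E$ contain the cells $(r_k^+,c^*)$ of all blocks. The construction takes logarithmic space, and $n=Mn_0$ satisfies

$$n^{1-\delta}\le n_0M^{1-\delta}\le\frac M{110K}.\tag{5}$$

Put $\bar\nu=\max(\nu,\frac12)$. We claim that

$$V(\Psi)=M(\bar\nu-2/K).\tag{6}$$

**Lower bound.** Take any cover and fix a block. The restriction to copy $k$ is a cover of that copy, with some cost $\gamma_k$. Add the cover inequalities at $(r_k^+,c^*)$ and $(r^*,c_k)$, and average over $k$. Row $r^*$ and column $c^*$ each have mass at most one, so Eq. (4) gives

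$$y(r^*)+y(c^*)\ge\nu-\sum_k\gamma_k-\frac2K .$$

Using $r_k^-$ in place of $r_k^+$ gives the same bound with $\frac12$ in place of $\nu$. So the block costs at least $\bar\nu-2/K$.

**Upper bound.** In every copy, choose $y$ as in Lemma 2(a) with $x=\mathrm{val}$. Set $y(r^*)=-1/K$ and $y(c^*)=\bar\nu-1/K$, and let $P^*_{ij}=(\Psi_{ij}-y(i)-y(j))_+$.

Call the cells $(r_k^+,c^*)$ *good* if $\chi\in\mathcal L$, and the cells $(r_k^-,c^*)$ good otherwise. Call every other cell in the $M$ extra columns *bad*.

All rows have $y\ge-1$ and all columns have $y\ge0$, so $P^*$ vanishes on background cells. It equals $1/K$ on the good cells and on the cells $(r^*,c_k)$. On a bad cell, $y(i)+y(c^*)-\Psi_{ic^*}$ is at least $\bar\nu-1/K$ if the cell is a background cell, and equals $|\nu-\frac12|-1/K$ if it is not. Both quantities are at least $1/5$. So $P^*$ vanishes on bad cells, and they have slack at least $1/5$.

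Spare terminals carry no other mass, so $P^*$ is substochastic. Each block costs $\bar\nu-2/K$, which proves Eq. (6).

Part (a) follows with $\tau=M(5/8-2/K)$, since $M/8>n^{1-\delta}$ by Eq. (5).

### C.3 Nearly Optimal Predictions

For $X\in B_n$, let $\mathrm{bad}(X)$ be its total mass on bad cells. The cover $(P^*,y)$ has minimum cost, so Eq. (2) gives

$$S(\Psi,D)\ge\tfrac15\,\mathrm{bad}(D)+R(P^*,D),\tag{7}$$

and both terms on the right are nonnegative.

Let $\alpha_m$ and $\alpha'_m$ be the bad masses of $P$ and $D$ in the extra column of block $m$. Starting from $(P+P^*)/2$, erase all bad cells and add $\alpha_m/(2K)$ to each of the $K$ good cells of block $m$. Call the result $P'$.

The column sums are unchanged. A row that gains mass contains exactly one good cell and has $P^*$-mass $1/K$, so its new sum is at most $\frac12+\frac1{2K}+\frac1{2K}\le1$. Thus $P'$ is substochastic, and $\langle P',D\rangle\le h(D)$. It follows that

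$$\begin{aligned}R(P,D)+R(P^*,D)&\ge\langle2P'-P-P^*,D\rangle\\&\ge\sum_m\Big[\frac{\alpha_m(1-\alpha'_m)}K-\alpha'_m\Big]\\&\ge\frac{\mathrm{bad}(P)}K-2\,\mathrm{bad}(D).\end{aligned}$$

Combining this with Eq. (7), we obtain

$$\mathrm{bad}(D)\le5\,S(\Psi,D),\qquad\mathrm{bad}(P)\le K\big(R(P,D)+10\,S(\Psi,D)\big).$$

Under the hypotheses of (b), both are at most $11Kn^{1-\delta}\le M/10$. The extra columns carry total mass $M$. If $\chi\in\mathcal L$, then $E$ is exactly the set of good cells. Otherwise every cell of $E$ is bad. This proves (b). □

## Appendix D. Proof of Theorem 4

Fix $P,Q\in B_n$. The choices of $Q_t$ and $P_t$ give $\langle\Psi,Q-Q_t\rangle\le\langle U_t,Q-Q_t\rangle$ and $0\le\langle W_t,P_t-P\rangle$. Adding these and rearranging,

$$\langle\Psi-P_t,Q\rangle-\langle\Psi-P,Q_t\rangle\le\langle U_t-P,\,W_t-Q_t\rangle+\langle W_t-Q,\,P_t-U_t\rangle .$$

We have $\|U_1-P\|_F^2\le n$ and $\|W_1-Q\|_F^2\le n$, and two row-stochastic matrices have squared distance at most $2n$. The regret bound for projected gradient descent (Zinkevich, 2003) therefore bounds the sum over $t$ of each term on the right by $n/(2\eta)+\eta Tn$.

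Average over $t$ and maximize over $P$ and $Q$. With $\bar Q$ the average of the $Q_t$, this gives

$$h(\Psi-\bar P)-\big[\langle\Psi,\bar Q\rangle-h(\bar Q)\big]\le3n/\sqrt T .$$

The bracket is at most $V(\Psi)$, so

$$R(\bar P,D)=S(\Psi,D)+\langle\Psi-\bar P,D\rangle-V(\Psi)\le S(\Psi,D)+3n/\sqrt T .$$

For the parallel claim, take $T=\lceil\log^kn\rceil^2$. Before solving each assignment problem, round its weights to the nearest multiple of $1/n$. This loses at most $1$ per problem, and so adds at most $2$ to the bound. After scaling, the weights are polynomially bounded integers, and the problems can be solved in RNC (Mulmuley et al., 1987). A total failure probability of $1/n$ adds at most $1$ more.

Each simplex projection needs one sort and one prefix sum, and bit lengths grow by $O(\log n)$ per round. All $T$ rounds therefore take polylogarithmic parallel time. □
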